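# Empirical Fisher Inversion: Sharp Burn-in, Lower Bounds, and a Near-Optimal Inner Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Hypergradient Descent (NHGD; Kong et al., 2026) approximates the inverse Hessian of a well-specified inner problem by inverting the empirical Fisher matrix of $T$ stochastic gradients. We determine how large $T$ must be in terms of the inner dimension $d$ and the condition number $\kappa$. The existing guarantee requires $T\gtrsim\kappa^4d^2$. For gradients taken at the inner optimum, we show that the worst-case error is asymptotically exactly $(1-\sqrt{\kappa d/T})^{-2}-1$, so the burn-in is $\kappa d$ with constant one. The upper bound comes from a Bai–Yin inequality with the optimal constant for arbitrary sub-Gaussian vectors. No method that observes one gradient per sample reaches error $\epsilon$ with fewer than order $\kappa d/\epsilon^2$ samples. NHGD misses this limit by a factor $\kappa$: its burn-in is $\tilde\Theta(\kappa^2d)$, even when it starts at the optimum. A preconditioned inner loop attains the limit up to logarithms. None of our upper bounds needs an assumption on the gradient noise.

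## 1 Introduction

Consider the bilevel problem
$$\min_v\ \Phi(v):=f(v,\theta^*(v)),\qquad \theta^*(v)=\arg\min_\theta\ \ell(v,\theta):=\mathbb E_{\xi\sim q}\,l(v,\theta,\xi),$$
where $\theta\in\mathbb R^d$ and $l=-\log p(\xi;v,\theta)$. Its hypergradient is
$$\nabla\Phi=\nabla_vf-(\nabla^2_{\theta,v}\ell)^\top H^{-1}\nabla_\theta f,\qquad H:=\nabla^2_{\theta,\theta}\ell(v,\theta^*(v)).$$
If the model is well specified, $H$ is the covariance of the stochastic gradient at $\theta^*(v)$. NHGD therefore collects the gradients $g_0,\dots,g_{T-1}$ of the inner SGD run. It replaces $H^{-1}$ by the inverse of the empirical Fisher information matrix (EFIM):
$$A_T:=I_T^{-1},\qquad I_T:=\frac1T\sum_{t<T}g_tg_t^\top .$$

Theorem 1 of Kong et al. (2026) gives $\|A_T-H^{-1}\|=\tilde{\mathcal O}(T^{-1/2})$ after a burn-in $T_0$. Suppose the losses are $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$. Their formula gives $T_0\gtrsim\kappa^4C_1^4/\mu^2$, where $C_1$ bounds the gradient noise. Since $C_1^2\ge\operatorname{tr}H\ge\mu d$, this is at least of order $\kappa^4d^2$. We ask:

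> *How many gradients does it take to replace a Hessian, and does the inner loop of NHGD supply the right ones?*

We measure accuracy by $\operatorname{err}(A):=\mu\|A-H^{-1}\|$, and set $\operatorname{err}(A_T)=\infty$ if $I_T$ is singular.

**Contributions.**

1. *A sharp threshold.* Near the optimum, the whitened EFIM of every model has its spectrum within the Marchenko–Pastur edges for dimension $\kappa d$ (Theorem 1). We construct models that attain these edges as $\kappa\to\infty$ (Theorem 2).
2. *A lower bound for all estimators.* Error $\epsilon$ requires $\Omega(\kappa d/\epsilon^2)$ gradients, wherever they are queried (Theorem 3).
3. *The effect of the inner loop.* The burn-in of NHGD is $\tilde\Theta(\kappa^2d)$ for $d\gtrsim\kappa$ (Theorem 4). Preconditioning the inner loop gives $\tilde{\mathcal O}(\kappa d/\epsilon^2)$ from a cold start (Theorem 5).

Kong et al. also ask whether bounded noise can be relaxed to sub-Gaussian noise. For their Theorem 1, we show that the noise assumption can be dropped altogether.

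## 2 Related Works

**Table 1.** Number of gradients for error $\epsilon$ when $d$ is large. The upper bound from Theorem 4 assumes $L\|\theta_0-\theta^*\|^2\lesssim d$.

| Query points | Number of gradients | Noise assumption | Source |
|---|---|---|---|
| NHGD iterates | guarantee needs $\gtrsim\kappa^4d^2/\epsilon^2$ | bounded | Kong et al. (2026) |
| $\theta^*$ | $\mathcal O(\kappa d\log(2\kappa)/\epsilon^2)$ | sub-Gaussian | Jeong et al. (2022) |
| $\theta^*$ | $\kappa d\,(1-(1+\epsilon)^{-1/2})^{-2}$, asymptotically exact | none | Theorems 1, 2 |
| any, with any estimator | $\Omega(\kappa d/\epsilon^2)$ | none | Theorem 3 |
| NHGD iterates | $\tilde{\mathcal O}(\kappa^2d/\epsilon^2)$ and $\Omega(\kappa^2d)$ | none | Theorem 4 |
| Algorithm 1 | $\tilde{\mathcal O}(\kappa d/\epsilon^2)$ | none | Theorem 5 |

### 2.1 Fisher Surrogates for the Hessian

Kunstner et al. (2019) show how the EFIM can fail under misspecification or away from the optimum. Soen and Sun (2021) compare the variances of gradient-based and Hessian-based Fisher estimators. Liao et al. (2026) compute hypergradients with Kronecker-factored curvature. Belomestny et al. (2026) prove lower bounds for inference from an SGD trajectory in a setting without the information equality. Our hard instances are exactly well specified.

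### 2.2 Sample Covariance Matrices

Bai and Yin (1993) identified the spectral edges $(1\pm\sqrt{d/T})^2$ for matrices with independent entries. Chafaï and Tikhomirov (2018) extended this to isotropic vectors whose projections have concentrated norms, a property that scores need not have. For isotropic vectors with sub-Gaussian variance proxy $\kappa$, the best bound we know is that of Jeong et al. (2022). It places the singular values within $C\sqrt{\kappa d\log(2\kappa)/T}$ of one. In high dimension we remove the logarithm and reduce $C$ to its optimal value $1$.

Our proof builds on the barrier method of Batson et al. (2012), as randomized by Srivastava and Vershynin (2013). Keeping the barrier away from the spectrum is an idea of Chafaï and Tikhomirov. The variational form of the potential is in the spirit of Allen-Zhu et al. (2015).

### 2.3 Natural Gradient and Online Newton Methods

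Algorithm 1 is a restarted, damped Online Newton Step (Hazan et al., 2007), which here acts as a natural gradient method (Amari, 1998). Its analysis replaces exp-concavity by the central condition of van Erven et al. (2015). Our lower bound for NHGD uses the fact that noise in sharp directions pushes SGD along flat directions (Blanc et al., 2020).

## 3 A Preconditioned Inner Loop

From now on $v$ is fixed and suppressed. Each $\xi_t\sim q$ is a fresh sample, and $g_t=\nabla l(\theta_t,\xi_t)$.

**Inner loop of NHGD.** With a ball $\Theta\ni\theta^*$ centered at the origin, NHGD runs
$$\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_tg_t),\qquad \eta_t=\frac{4}{\mu(t+8\kappa^2)}.\tag{1}$$
The outer products $g_tg_t^\top$ never influence the iterates.

**Preconditioning.** Algorithm 1 feeds these outer products back into the inner step. Here $\Pi^S_{\mathcal B}$ is the projection onto $\mathcal B$ in the norm $\|x\|_S=\sqrt{x^\top Sx}$.

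> **Algorithm 1.** Input: $\theta$, a bound $R\ge\|\theta-\theta^*\|$, an even integer $n$, and $\delta\in(0,1)$.
>
> 1. Set $K=1+\lceil\log_2(1+LR^2)\rceil$, $T=Kn$ and $s=\log(8\kappa T/\delta)$.
> 2. For $k=1,\dots,K$:
>    - Set $R_k^2=\max\{2^{1-k}R^2,1/L\}$, $\gamma=12(LR_k^2+s)$ and $S=0$. Let $\mathcal B$ be the ball of radius $R_k$ around the current $\theta$.
>    - Repeat $n$ times: draw $g=\nabla l(\theta,\xi)$, set $S\leftarrow S+gg^\top/\gamma+\frac\mu2I$, and set $\theta\leftarrow\Pi^S_{\mathcal B}(\theta-S^{-1}g)$.
> 3. Return the inverse of the EFIM of the last $n/2$ gradients.

**Practical considerations.** As in NHGD, the estimate is built during the inner optimization and uses no second derivatives. The inner step now requires a linear solve and a projection. We count gradients, not arithmetic operations.

## 4 Convergence Analysis

Two assumptions are in force throughout.

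**Assumption 1.** For every $\xi$, the loss $l(\cdot,\xi)$ is $C^2$ on $\mathbb R^d$ and $\mu I\preceq\nabla^2l\preceq LI$.

**Assumption 2.** For every $\theta\in\mathbb R^d$, $p(\cdot;\theta)=e^{-l(\theta,\cdot)}$ is a probability density, and $q=p(\cdot;\theta^*)$.

These follow from Assumptions 1(i) and 5 of Kong et al., which we read on all of $\mathbb R^d$, the domain of their inner objective. We make no claim for models defined only on $\Theta$.

We write $g^*=\nabla l(\theta^*,\xi)$ and $s=\log(8\kappa T/\delta)$. The letters $c,C$ denote positive absolute constants.

**Proposition 1.** For all $h\in\mathbb R^d$,
$$e^{\mu\|h\|^2/2}\le\mathbb E\,e^{h^\top g^*}\le e^{L\|h\|^2/2}.$$
Moreover, $\mathbb E_{p(\cdot;\theta)}[\nabla l\,\nabla l^\top]=\mathbb E_{p(\cdot;\theta)}[\nabla^2l]$ at every $\theta$.

The score is thus automatically sub-Gaussian. This is known for location families (Negrea, 2022; Altschuler and Chewi, 2023). The lower bound shows that the score is never bounded, so under Assumptions 1 and 2 the bounded-noise assumption has to be removed.

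### 4.1 Analysis near the Inner Optimum

#### 4.1.1 The Sharp Threshold

**Theorem 1.** Let $\nu\in(0,1]$, $\delta\in(0,1)$ and $0\le r\le c/\sqrt{\log(2\kappa)}$. Put
$$D=(1+\nu)L\operatorname{tr}H^{-1}+C\nu^{-4}\kappa s^2.$$
Suppose each $\theta_t$ is determined by the past and $\sqrt L\|\theta_t-\theta^*\|\le r$. With probability at least $1-\delta$, every eigenvalue $\lambda$ of $H^{-1/2}I_TH^{-1/2}$ satisfies
$$|\sqrt\lambda-1|\le\sqrt{D/T}+4r.$$

Note that $L\operatorname{tr}H^{-1}\le\kappa d$. Fix $\kappa$, take $r=0$, and let $d\to\infty$ with $\kappa d/T\to x<1$. Then, uniformly over models,
$$\operatorname{err}(A_T)\le(1-\sqrt x)^{-2}-1+o_{\mathbb P}(1).\tag{2}$$
The next theorem shows that (2) is exact as $\kappa\to\infty$.

**Theorem 2.** For every $\nu\in(0,1]$ there is $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$ there are models, one in every dimension, such that if $\theta_t=\theta^*$, $d\to\infty$ and $\kappa d/T\to x$, then:

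1. if $x>1+\nu$, the matrix $I_T$ is singular with probability tending to one;
2. if $0<x<1$, then $(1+\nu)\operatorname{err}(A_T)\ge\big(1-\sqrt{x/(1+\nu)}\big)^{-2}-1-o_{\mathbb P}(1)$.

**Remark 1.** For $r=0$, the proof of Theorem 1 applies to any random vector with covariance $H\succeq\mu I$ and variance proxy $L$. In that class the constant is optimal for every $\kappa\ge1$. To see this, take $N(0,LI)$ with probability $1/\kappa$ and $0$ otherwise.

**Remark 2.** The experiments of Kong et al. use weights $(1-\beta)\beta^{T-1-t}$ in place of $1/T$. Suppose $\beta\to1$, $(1-\beta)T\to\infty$, $r\to0$ and $(1-\beta)D\to x>0$. Then, with probability $1-\delta$, the whitened spectrum lies between the two roots of $\lambda-1-\log\lambda=x$, up to $o(1)$ (Appendix B.2). These are the edges found by Pafka et al. (2004) for Gaussian data in dimension $D$.

#### 4.1.2 Proof Sketch

**Step 1: One-sided concentration.** By Proposition 1, a quadratic form $g^\top Qg$ of high effective rank rarely exceeds $L\operatorname{tr}Q$ by much. It need not concentrate around its mean.

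**Step 2: A barrier potential.** Each rank-one update raises a smoothed top eigenvalue by at most a ratio of two quadratic expressions. The numerator has a known mean, and the denominator needs only Step 1.

**Step 3: The extremal model.** We erase a Gaussian observation with a probability that depends on $\theta$. This moves curvature from the rare informative samples to the erased ones, so that every loss is strongly convex although most scores vanish.

The full proofs are in Appendix B.

### 4.2 A Lower Bound for All Estimators

A *gradient method* knows $\mu$, $L$ and $\theta^*$, and accesses the model only as follows. It chooses $\theta_t\in\mathbb R^d$ adaptively, possibly at random, and observes $\nabla l(\theta_t,\xi_t)$ for a fresh sample $\xi_t$. After $T$ queries it returns a matrix $A$.

**Theorem 3.** Let $\kappa\ge4$, $d\ge2$ and $\epsilon\le1/1600$. If a gradient method achieves $\operatorname{err}(A)\le\epsilon$ with probability at least $2/3$ on every model, then $T\ge c\kappa d/\epsilon^2$.

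**Remark 3.** By the matrix Chernoff bound (Tropp, 2012), $\mathcal O(\kappa\log d/\epsilon^2)$ sample Hessians at $\theta^*$ suffice. Avoiding second derivatives therefore costs a factor of about $d$ in samples.

The proof is in Appendix C.

### 4.3 Analysis along the Inner Trajectory

#### 4.3.1 Sample Complexity

**Theorem 4.** Let $A_T$ be computed along the NHGD iteration (1).

1. Let $\epsilon\le1$. If $T\ge C\kappa^2(ds+s^2+L\|\theta_0-\theta^*\|^2)/\epsilon^2$, then $\operatorname{err}(A_T)\le\epsilon$ with probability at least $1-2\delta$.
2. For $\kappa\ge C$ and $d\ge C\kappa$, there is a model with the following property. If $\theta_0=\theta^*$, $\Theta$ is large enough, and $\kappa d\le T\le c\kappa^2d$, then $\operatorname{err}(A_T)\ge1/4$ with probability at least $3/4$.

**Theorem 5.** Let $\epsilon\le1$ and $n\ge C\kappa ds^2(\epsilon^{-2}+s)$. With probability at least $1-2\delta$, the output of Algorithm 1 has error at most $\epsilon$. Thus $\tilde{\mathcal O}(\kappa d/\epsilon^2)$ gradients suffice, with only logarithmic dependence on $R$.

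#### 4.3.2 Proof Sketch

**Step 1: SGD drifts away from the optimum.** Normalize $L=1$. For order $\kappa d$ steps, the sharp coordinates of (1) fluctuate with norm at least a constant. In our example this pushes one flat coordinate to distance of order $\sqrt\kappa$.

**Step 2: The EFIM records the drift.** During that time, order $d$ rare samples have gradients of size $\sqrt\kappa$ in the flat coordinate. They contribute order $\kappa d/T$ to an entry of $I_T$ whose target is of order $1/\kappa$.

**Step 3: Preconditioning prevents the drift.** Algorithm 1 achieves $L\|\theta_t-\theta^*\|^2=\tilde{\mathcal O}(\kappa d/t)$, so Theorem 1 applies to its late iterates.

The full proofs are in Appendix D.

## 5 Conclusion

The Hessian inverse guarantee of NHGD improves from $\kappa^4d^2$ to $\kappa^2d$ gradients without changing the algorithm, and to $\kappa d$ with a preconditioned inner loop. Up to logarithms, neither burn-in can be reduced further. Two questions remain open: the joint dependence of NHGD on $\kappa$ and $\epsilon$, and whether an inner loop with $\mathcal O(d)$ memory can reach $\kappa d$.

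Our lower bounds concern the matrix $H^{-1}$ and not the outer complexity. Scalar functionals of an inverse covariance can be cheaper to estimate (Kong and Valiant, 2018).

## Appendix A. Auxiliary Lemmas

We write $\Delta=\theta-\theta^*$. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on everything before the sample $\xi_t$. Other symbols are local to each proof.

**Proof of Proposition 1.** Assumption 2 gives $\mathbb E\exp(l(\theta^*,\xi)-l(\theta^*-h,\xi))=1$. By Assumption 1, the exponent lies between $h^\top g^*-L\|h\|^2/2$ and $h^\top g^*-\mu\|h\|^2/2$. This proves both inequalities.

On a bounded set of parameters, $p(\xi;\theta)/q(\xi)$ and its first two derivatives are dominated by $Me^{M\|g^*\|}$ for some $M$, and this function is integrable. We may therefore differentiate $\int p=1$ twice, which gives the identity. ∎

We use the following result of Hsu et al. (2012). If $\mathbb Ee^{h^\top g^*}\le e^{L\|h\|^2/2}$ for all $h$, then for $Q\succeq0$ and $y>0$,
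$$\mathbb P\Big(g^{*\top}Qg^*>L\big(\operatorname{tr}Q+2\sqrt{y\operatorname{tr}Q^2}+2y\|Q\|\big)\Big)\le e^{-y}.\tag{3}$$
In particular, $\|g^*\|^2\le L(2d+4s)$ with probability at least $1-e^{-s}$.

**Lemma 1.** Let $\sqrt L\|\Delta\|\le r\le c/\sqrt{\log(2\kappa)}$, with $c$ small enough that $r\le1/8$. Let $g=\nabla l(\theta,\xi)$ with $\xi\sim q$. Then:

- (a) $(1-4r)^2H\preceq\mathbb E\,gg^\top\preceq(1+4r)^2H$.
- (b) For $Q\succeq0$ and $y\ge1$, $\ \mathbb P\big(g^\top Qg>L(\sqrt{\operatorname{tr}Q}+3\sqrt{y\|Q\|})^2\big)\le e^{-y}$.

*Proof.* Rescale so that $L=1$. The threshold in (3) is at most $(\sqrt{\operatorname{tr}Q}+\sqrt{2y\|Q\|})^2$, and $\|g-g^*\|\le1$. This gives (b).

For (a), fix a unit vector $u$. Put $h=u^\top Hu\ge1/\kappa$ and $M=\max_{\|\Delta\|\le r}u^\top\nabla^2\ell(\theta)u$. We have $g-g^*=B\Delta$, where $0\preceq B\preceq I$ is the average of $\nabla^2l$ over the segment from $\theta^*$ to $\theta$. Since $(u^\top B\Delta)^2\le r^2u^\top Bu$,
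$$\mathbb E(u^\top(g-g^*))^2\le r^2M.\tag{4}$$

Let $\Lambda=p(\xi;\theta)/q(\xi)$ and $\mathcal E=\{|\Delta^\top g^*|\le1/2\}$. On $\mathcal E$ we have $1/2\le\Lambda\le2$. Proposition 1 gives $\mathbb P(\mathcal E^c)\le2e^{-1/(8r^2)}$ and $\mathbb E[\Lambda^2(u^\top g)^4]\le C$. By the information equality at $\theta$ and Cauchy–Schwarz,
$$\begin{aligned}u^\top\nabla^2\ell(\theta)u&\le2\,\mathbb E[\Lambda\,u^\top\nabla^2l\,u]+\mathbb P(\mathcal E^c)=2\,\mathbb E[\Lambda(u^\top g)^2]+\mathbb P(\mathcal E^c)\\&\le4\,\mathbb E(u^\top g)^2+Ce^{-1/(16r^2)}\le8h+8r^2M+1/\kappa .\end{aligned}$$
Maximizing over $\theta$ gives $M\le16h$. Now (a) follows from (4) and the triangle inequality in $L^2(q)$. ∎

## Appendix B. Proofs for the Sharp Threshold

### B.1 A Bai–Yin Inequality for Adapted Sequences

**Proposition 2.** Let $\kappa\ge1$, $0\prec V\preceq\kappa I$ and $1/4\le m_-\le m_+\le4$. Write $\tilde Q=V^{1/2}QV^{1/2}$. Let $x_0,\dots,x_{T-1}$ be adapted random vectors such that $m_-I\preceq\mathbb E_t\,x_tx_t^\top\preceq m_+I$ and, for all $Q\succeq0$ and $y\ge1$,
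$$\mathbb P_t\Big(x_t^\top Qx_t>\big((\operatorname{tr}\tilde Q)^{1/2}+3(y\|\tilde Q\|)^{1/2}\big)^2\Big)\le e^{-y}.\tag{5}$$
Fix real weights $w_t$, a number $a>\max\{0,\max_tw_t\}$, and $\nu\in(0,1]$. Put $m_t=m_+$ if $w_t\ge0$ and $m_t=m_-$ otherwise. With probability at least $1-\delta/2$,
$$\lambda_{\max}\Big(\sum_tw_tx_tx_t^\top\Big)\le a\big((1+\nu)\operatorname{tr}V+C\nu^{-4}\kappa s^2\big)+\sum_t\frac{m_tw_t}{1-w_t/a}.$$

*Proof.* **Step 1: The potential.** Set
$$\tau=\frac\nu{10},\qquad\varphi_0=\frac1{(1+4\tau)a},\qquad\Gamma=\frac{18s\sqrt\kappa}{\tau^2\varphi_0},\qquad F(\varphi)=\Gamma^2\varphi+\frac{\tau\operatorname{tr}V}{\varphi_0}\Big(\frac\varphi{\varphi_0}\Big)^{1/\tau}.$$
For a symmetric matrix $M$, define
$$\Psi(M)=\min_{u>\lambda_{\max}(M)}\big\{u+F\big(\operatorname{tr}[V(uI-M)^{-1}]\big)\big\}.$$
The objective is strictly convex in $u$ and diverges at both ends, so the minimizer is unique. Clearly $\Psi(M)\ge\lambda_{\max}(M)$. Choosing $u=\operatorname{tr}V/\varphi_0$ gives
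$$\Psi(0)\le\big((1+\tau)\operatorname{tr}V+324\tau^{-4}\kappa s^2\big)/\varphi_0.\tag{6}$$

At the minimizer, let $P=(uI-M)^{-1}$ and $\varphi=\operatorname{tr}(VP)$. Stationarity says $F'(\varphi)\operatorname{tr}(VP^2)=1$. Cauchy–Schwarz gives $\varphi^2\le\operatorname{tr}V\cdot\operatorname{tr}(VP^2)$, so the power term of $F'$ forces $\varphi\le\varphi_0$. The linear term gives
$$\operatorname{tr}\tilde P^2\le\kappa\operatorname{tr}(VP^2)\le\kappa/\Gamma^2,\qquad\text{and hence}\qquad\|\tilde P\|\le\frac{\tau^2\varphi_0}{18s}.\tag{7}$$

**Step 2: One update.** For a vector $x$, put
$$\alpha=x^\top Px,\qquad\chi=\frac{x^\top PVPx}{\varphi},\qquad Y=\frac{x^\top PVPx}{\operatorname{tr}(VP^2)}.$$
Let $w\in\mathbb R$ satisfy $w(\alpha+\chi/\tau)<1$. Then $u>\lambda_{\max}(M+wxx^\top)$. By the Sherman–Morrison formula, the update changes $\varphi$ to $\varphi(1+z)$, where $z=w\chi/(1-w\alpha)\in(-1,\tau)$.

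We have $z\le\tau((1+z)^{1/\tau}-1)\le\tau(e^{z/\tau}-1)\le z/(1-z/\tau)$. Keeping the same $u$ therefore gives, for either sign of $w$,
$$\Psi(M+wxx^\top)-\Psi(M)\le\varphi F'(\varphi)\frac z{1-z/\tau}=\frac{wY}{1-w(\alpha+\chi/\tau)}.\tag{8}$$

**Step 3: The denominator.** Take $M=\sum_{j<t}w_jx_jx_j^\top$ and $x=x_t$. Apply (5) with $y=s$ to $Q=P$ and to $Q=PVP$, and use (7). Outside an event of probability $2e^{-s}$,
$$\alpha\le(1+\tau)\varphi+18s\|\tilde P\|/\tau\le(1+2\tau)\varphi_0,\qquad\chi\le16s\operatorname{tr}\tilde P^2/\varphi\le16s\|\tilde P\|\le\tau^2\varphi_0.$$
The right side of (8) is nondecreasing in $\alpha+\chi/\tau$. So it is at most $b_tY_t$, where
$$b_t=\frac{w_t}{1-(1+3\tau)\varphi_0w_t},\qquad|b_t|<\frac1{\tau\varphi_0}.$$

**Step 4: The numerator.** We have $\mathbb E_tY_t\in[m_-,m_+]$. By (5) and (7), $\mathbb P_t(Y_t>16\kappa y)\le e^{-y}$ for $y\ge1$.

Let $|\lambda|\le1/(64\kappa s)$. The event $\{Y_t\le64\kappa s\}$ contributes at most $C\kappa s$ to $\mathbb E_t[Y_t^2e^{|\lambda|Y_t}]$. Its complement contributes at most $C\kappa^2e^{-2s}\le C$. Hence, for an absolute $C_0\ge64$,
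$$\log\mathbb E_te^{\lambda Y_t}\le\lambda\,\mathbb E_tY_t+C_0\kappa s\lambda^2.$$
Apply this with $\lambda=b_t\tau\varphi_0/(8C_0\kappa s)$ and use Markov's inequality. With probability at least $1-e^{-s}$,
$$\sum_tb_tY_t\le\sum_tm_t\Big(b_t+\frac{\tau\varphi_0}2b_t^2\Big)+\frac{8C_0\kappa s^2}{\tau\varphi_0}.$$
Since $\tau\varphi_0|b_t|<1$,
$$b_t+\frac{\tau\varphi_0}2b_t^2\le\frac{b_t}{1-\tau\varphi_0b_t}=\frac{w_t}{1-w_t/a}.$$
Sum (8) over $t$, add (6), and use $(1+\tau)(1+4\tau)\le1+\nu$. The total failure probability is at most $(2T+1)e^{-s}\le\delta/2$. ∎

### B.2 Proof of Theorem 1 and Remark 2

By Lemma 1, Proposition 2 applies to $x_t=H^{-1/2}g_t$ with $V=LH^{-1}$ and $m_\pm=(1\pm4r)^2$.

For the upper edge, take $w_t=1/T$ and $a=(1+\sqrt{m_+T/D})/T$. This gives $\lambda_{\max}\le(\sqrt{m_+}+\sqrt{D/T})^2$.

For the lower edge, there is nothing to prove unless $m_-T>D$. In that case take $w_t=-1/T$ and $a=(\sqrt{m_-T/D}-1)/T$. This gives $\lambda_{\min}\ge(\sqrt{m_-}-\sqrt{D/T})^2$. ∎

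For Remark 2, take $w_t=\pm(1-\beta)\beta^{T-1-t}$ and $a=(1-\beta)b$. The sums in Proposition 2 are Riemann sums. In the limit they give
$$\lambda_{\max}\le bx-b\log(1-1/b)\quad(b>1),\qquad\lambda_{\min}\ge b\log(1+1/b)-bx\quad(b>0).$$
At the optimal $b$, these bounds equal $b/(b-1)$ and $b/(b+1)$ respectively. Both solve $\lambda-1-\log\lambda=x$. ∎

### B.3 Proof of Theorem 2

**Step 1: A radial profile.** Let $\tau=\nu/2$, and solve
$$\phi''=\max\{e^{-\phi}-\phi'^2,\,-\tau\},\qquad\phi(0)=\phi'(0)=0.$$
Then $Y=e^\phi$ satisfies $Y''=\max\{1,(\phi'^2-\tau)Y\}\ge1$. Hence $\phi\ge0$, $\phi'\ge0$ and $-\tau\le\phi''\le1$, so the solution exists on $[0,\infty)$. Near zero, $Y(\rho)=1+\rho^2/2$.

For large $\rho$ we have $e^{-\phi}\le\tau/2$, and then $\phi'^2\ge\tau$ implies $\phi''\le-\tau/2$. So eventually $\phi'^2\le\tau$ and $Y''=1$. It follows that $1\le Y''\le K$ for some $K=K(\nu)$.

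Put $y_0=(1+\nu)/\kappa$ and $y(\theta)=y_0Y(\sqrt{\mu/y_0}\,\|\theta\|)$. Checking radial and tangential eigenvalues gives
$$\mu I\preceq\nabla^2y\preceq K\mu I,\qquad-\frac{\tau\mu}{y_0}I\preceq\nabla^2\log y\preceq\frac\mu{y_0}I.$$
Since $y\ge0$ is $K\mu$-smooth, we also have $\|\nabla y\|^2\le2K\mu y$.

**Step 2: The model.** Let $L'=\mu/y_0+4K\mu$. With probability $e^{-y(\theta)}$ the sample is an erasure symbol. Otherwise it is drawn from $N(\theta,I/L')$.

The loss of an erasure is $y(\theta)$. Up to a constant, every other loss is
$$\frac{L'}2\|\theta-\xi\|^2-\log y(\theta)-k(y(\theta)),\qquad k(y)=\log\int_0^1e^{-yt}\,dt.$$
Here $-k'$ and $k''$ are the mean and variance of an exponential variable of rate $y$ conditioned to lie in $[0,1]$. So $|k'|\le1$ and $0\le k''\le1/y$, which gives $\|\nabla^2(k\circ y)\|\le3K\mu$.

The Hessians of all losses therefore lie between $\mu I$ and $\big(\frac{1+\nu/2}{1+\nu}L+7K\mu\big)I$. Assumptions 1 and 2 hold with $\theta^*=0$ once $\kappa\ge\kappa_0(\nu)$.

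**Step 3: The EFIM.** The score at $0$ is $N(0,L'I)$ with probability $\pi=1-e^{-y_0}$, and zero otherwise. For large $\kappa$ we have $1\le\kappa\pi\le1+\nu$ and $H=\pi L'I\preceq(1+\nu)\mu I$.

The number $N$ of nonzero scores satisfies $N/(\pi T)\to1$. If $x>1+\nu$, then $N<d$ with probability tending to one, which proves part 1.

If $x<1$, the whitened EFIM is a standard Wishart matrix with $N$ degrees of freedom, divided by $\pi T$, and $d/N\to x':=x/(\kappa\pi)<1$. By Bai and Yin (1993), its least eigenvalue tends to $(1-\sqrt{x'})^2$. Since $x'\ge x/(1+\nu)$, part 2 follows. ∎

## Appendix C. Proof of Theorem 3

**Step 1: The family.** Normalize $L=1$, so that $\mu\le1/4$. For symmetric $\Sigma$ with $\frac18I\preceq\Sigma\preceq\frac38I$, put
$$B=\tfrac12I-\Sigma,\qquad b(\theta)=\tfrac18e^{-\theta^\top B\theta/2}.$$
A sample consists of a label and a vector $\xi$:

| Label | Probability | Law of $\xi$ | Loss, up to terms free of $\theta$ |
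|---|---|---|---|
| 0 | $1-\mu$ | $N(\theta,I/\mu)$ | $\frac\mu2\Vert\theta-\xi\Vert^2$ |
| 1 | $\mu b(\theta)$ | $N(\Sigma\theta,\Sigma)$ | $\frac14\Vert\theta\Vert^2-\xi^\top\theta$ |
| 2 | $\mu(1-b(\theta))$ | $N(\theta,2I)$ | $\frac14\Vert\theta-\xi\Vert^2-\log(1-b(\theta))$ |

Each of $b$, $\|\nabla b\|$ and $\|\nabla^2b\|$ is at most $1/8$. Hence $\|\nabla^2\log(1-b)\|\le\frac17+\frac1{49}<\frac14$, and both assumptions hold with $\theta^*=0$. The Hessian is
$$H_\Sigma=\mu\big((1-\mu+\tfrac7{16})I+\tfrac18\Sigma\big)\preceq2\mu I.$$
Consequently $\mu\|H_\Sigma^{-1}-H_{\Sigma'}^{-1}\|\ge\|\Sigma-\Sigma'\|/32$.

**Step 2: Information per query.** We reveal the label as well. Under $q$ its law does not depend on $\Sigma$. Consider a query at $\theta$.

- With label 0, the law of the gradient does not depend on $\Sigma$.
- With label 1, the gradient is $N(\theta/2,\Sigma)$.
- With label 2, it is $N\big(\theta/2-\frac b{1-b}B\theta,\ I/2\big)$.

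The derivative of the last mean in a direction $\dot B$ has norm at most $C\|\dot B\|(\|\theta\|+\|\theta\|^3)e^{-\|\theta\|^2/16}\le C\|\dot B\|$. So, uniformly in $\theta$, the KL divergence between the answers under $\Sigma$ and $\Sigma'$ is at most $C\mu d\|\Sigma-\Sigma'\|^2$.

**Step 3: Fano's inequality.** By a volume argument, the operator-norm ball of radius $200\epsilon$ around $I/4$ contains $2^{d(d+1)/2}$ symmetric matrices that are $100\epsilon$-separated. By Step 1, an output of error at most $\epsilon$ identifies the true one. The chain rule for KL divergence and Fano's inequality give
$$CT\mu d\epsilon^2\ge\Big(\frac{d(d+1)}3-1\Big)\log2\ge\frac{d^2}4\log2.$$
This is the claim. ∎

## Appendix D. Proofs for the Inner Loops

If every eigenvalue $\lambda$ of $H^{-1/2}I_TH^{-1/2}$ satisfies $|\sqrt\lambda-1|\le\epsilon/4\le1/4$, then $\operatorname{err}(A_T)\le\epsilon$. Both upper bounds verify this condition. We write $g_t^*=\nabla l(\theta^*,\xi_t)$.

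### D.1 Proof of Theorem 4, Part 1

Let $J_t=\Delta_t^\top(g_t-g_t^*)$. Strong convexity gives $J_t\ge\mu\|\Delta_t\|^2$, and co-coercivity gives $\|g_t-g_t^*\|^2\le LJ_t$. Since $L\eta_t\le1/2$,
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\eta_tJ_t-2\eta_t\Delta_t^\top g_t^*+2\eta_t^2\|g_t^*\|^2.$$
Divide by $\eta_t$ and sum over $t$:
$$\sum_tJ_t\le2\kappa L\|\Delta_0\|^2+\frac\mu4\sum_t\|\Delta_t\|^2-2\sum_t\Delta_t^\top g_t^*+2\sum_t\eta_t\|g_t^*\|^2.$$

By Proposition 1 and Markov's inequality, with probability at least $1-e^{-s}$,
$$-2\sum_t\Delta_t^\top g_t^*\le\frac\mu4\sum_t\|\Delta_t\|^2+8\kappa s.$$
Also $\sum_t\eta_t\le4s/\mu$, and (3) bounds all the $\|g_t^*\|^2$ with probability at least $1-Te^{-s}$. Therefore
$$\frac1T\sum_t\|H^{-1/2}(g_t-g_t^*)\|^2\le\frac\kappa T\sum_tJ_t\le\frac{C\kappa^2}T\big(L\|\Delta_0\|^2+ds+s^2\big)\le\frac{\epsilon^2}{64}.$$

By Theorem 1 with $r=0$, the matrix with columns $H^{-1/2}g_t^*/\sqrt T$ has singular values within $\epsilon/8$ of one. Replacing $g_t^*$ by $g_t$ moves them by at most $\epsilon/8$. ∎

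### D.2 Proof of Theorem 4, Part 2

**Step 1: The model.** Normalize $L=1$ and write $\theta=(y,z)\in\mathbb R\times\mathbb R^{d-1}$. Put
$$\psi(z)=\tfrac14\big(\sqrt{1+\|z\|^2}-1\big),\qquad\sigma(\theta)=\big(1+e^{\psi(z)-\sqrt\mu\,y}\big)^{-1}.$$
A sample is $(\omega,\xi',\xi'',b)$. The precision $\omega$ equals $1/4$ with probability $\mu$, and equals $\mu$ otherwise. Given $\omega$, the other components are independent, with
$$\xi'\sim N(y,1/\omega),\qquad\xi''\sim N(z,2I),\qquad b\sim\mathrm{Bernoulli}(\sigma(\theta)).$$

The Hessian of the loss is $\operatorname{diag}(\omega,\frac12I-(\sigma-b)\nabla^2\psi)$ plus a positive semidefinite matrix of norm at most $(\mu+\frac1{16})/4$. Since $\|\nabla^2\psi\|\le1/4$, both assumptions hold. We take $\theta^*=0$. Then $\mathbb E\omega\le H_{yy}\le2\mu$, and the gradient has components
$$g^y=\omega(y-\xi')+\sqrt\mu(\sigma-b),\qquad g^z=\rho z-\xi''/2.$$
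The scalar $\rho\in[\frac14,\frac34]$ depends only on $\theta$ and $b$.

For large $\Theta$, the projection is inactive up to time $\kappa^2d$ with probability at least $0.99$. We therefore analyze the unprojected iteration. Put $t_0=8\kappa^2$, so that $\eta_t=4\kappa/(t+t_0)\le\mu/2$.

**Step 2: The sharp coordinates stay large.** For $0\le\lambda\le1$, integrating over $\xi''$ gives
$$\mathbb E_te^{-\lambda\|z_{t+1}\|^2}\le\exp\big(-\lambda\eta_t^2(d-1)/4-\lambda(1-3\eta_t)\|z_t\|^2\big).$$
For $t\ge t_0$, iterate this backwards from $\lambda=1$ over $\lfloor1/(12\eta_t)\rfloor$ steps. The stepsizes involved lie in $[\eta_t,2\eta_t]$, so $\lambda$ stays at least $1/2$. This yields $\mathbb Ee^{-\|z_t\|^2}\le e^{-cd\eta_t}$, and hence
$$p_t:=\mathbb P(\psi(z_t)<2)\le e^{80-cd\eta_t}.$$
Let $\zeta=10^{-7}$ and $t_1=\lfloor c_1\kappa d\rfloor$. Fix the absolute constant $c_1\le1$ so that $p_t\le\zeta$ for $t_0\le t\le t_1$.

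**Step 3: The flat coordinate drifts.** Put $\bar y=\sqrt\kappa/8$ and $U_t=(\bar y-y_t)_+$. Then
$$U_{t+1}\le\big((1-\eta_t\mu)U_t+\eta_tN_t\big)_+,\qquad N_t=\omega_t(\bar y-\xi'_t)+\sqrt\mu(\sigma(\theta_t)-b_t).$$
We have $\mathbb E_tN_t^2\le1$ and $\mathbb E_tN_t\le\sqrt\mu(\sigma(\theta_t)-\frac14)$. The last bound is negative when $U_t>0$ and $\psi(z_t)\ge2$. When $\psi(z_t)<2$ we use $2\sqrt\mu\,U_t\le\mu U_t^2/2+2$. Together these give
$$\mathbb EU_{t+1}^2\le(1-\eta_t\mu/2)\,\mathbb EU_t^2+2\eta_tp_t+\eta_t^2.$$

For $a_t=\mu\,\mathbb EU_t^2$, this implies $(t+t_0)a_{t+1}\le(t+t_0-1)a_t+8p_t+2\mu$. Since $a_0=1/64$, we get $a_t\le10t_0/t+8\zeta+2\mu$ for $1\le t\le t_1$.

Let $\mathcal W$ be the set of integers in $[t_1/2,t_1)$, and put $n=|\mathcal W|\asymp\kappa d$. If $\kappa$ and $d/\kappa$ are large, then $a_t\le10\zeta$ on $\mathcal W$. So $\mathbb P(y_t<\bar y/2)\le2560\zeta$ for $t\in\mathcal W$.

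**Step 4: Large gradients.** Let $\mathcal N=\{t\in\mathcal W:\omega_t=1/4,\ \xi_t'\le0\}$. Each $t\in\mathcal W$ belongs to $\mathcal N$ with probability $\mu/2$, independently of the past.

By binomial concentration and Markov's inequality, the following holds with probability at least $0.98$: $|\mathcal N|\le d$, and at least $\mu n/8$ elements of $\mathcal N$ have $y_t\ge\bar y/2$. For each of these elements, $g_t^y\ge\sqrt\kappa/100$.

For a set $\mathcal S$ of times, let $g^y_{\mathcal S}$ be the vector with entries $g_t^y$, and let $G_{\mathcal S}$ be the matrix with rows $g_t^z$, for $t\in\mathcal S$. We have shown
$$\|g^y_{\mathcal N}\|\ge c\sqrt{\kappa d}.\tag{9}$$

**Step 5: Passing to the inverse.** The updates satisfy
$$\mathbb E\|z_{t+1}\|^2\le(1-\eta_t/4)\,\mathbb E\|z_t\|^2+\eta_t^2d/2,\qquad\mathbb Ey_{t+1}^2\le(1-\eta_t\mu)\,\mathbb Ey_t^2+2\eta_t.$$
By induction, $\mathbb E\|z_t\|^2\le4\eta_td$ and $\mathbb Ey_t^2\le2\kappa$, so $\mathbb E(g_t^y)^2\le C$. The set $\mathcal N$ is independent of all the $\xi_t''$. Markov's inequality and the standard norm bound for Gaussian matrices now give, with probability at least $0.98$,
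$$\|g^y_{\mathcal W}\|\le C\sqrt n,\qquad\|G_{\mathcal W}\|\le C\sqrt n,\qquad\|G_{\mathcal N}\|\le C\sqrt d.$$

For a fixed unit vector $u$, we have $\mathbb E_te^{-(u^\top g_t^z)^2}\le2^{-1/2}$. Hence $\mathbb P(\|G_{\mathcal W}u\|\le\sqrt n/3)\le e^{-n/5}$. Take a union bound over a net of the sphere of size $e^{Cd}$. For large $\kappa$, outside a further event of probability $0.01$, we get $\|G_{\mathcal W}u\|\ge\sqrt n\|u\|/6$ for all $u$.

Let $\hat u$ minimize $\|g^y_{\mathcal W}-G_{\mathcal W}u\|$. Then $\|G_{\mathcal W}\hat u\|\le\|g^y_{\mathcal W}\|$, so $\|\hat u\|\le C$. By the Schur complement formula and (9), for $T\ge t_1$ and large $\kappa$,
$$\frac T{(A_T)_{yy}}\ge\|g^y_{\mathcal W}-G_{\mathcal W}\hat u\|^2\ge\big(\|g^y_{\mathcal N}\|-C\sqrt d\big)^2\ge c\kappa d.$$
If $T$ is at most a small constant times $\kappa^2d$, then $(A_T)_{yy}\le\kappa/4$. On the other hand, $(H^{-1})_{yy}\ge1/H_{yy}\ge\kappa/2$. Hence $\operatorname{err}(A_T)\ge1/4$. ∎

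### D.3 Proof of Theorem 5

**Step 1: Two supermartingales.** Consider epoch $k$, assume $\theta^*\in\mathcal B$, and index its steps by $t=1,\dots,n$. Put $Z_t=\Delta_t^\top g_t$. Strong convexity gives $Z_t\ge l(\theta_t,\xi_t)-l(\theta^*,\xi_t)+\frac\mu2\|\Delta_t\|^2$. By Assumption 2,
$$\mathbb E_te^{\mu\|\Delta_t\|^2/2-Z_t}\le1,\qquad\mathbb E_t\big[e^{-Z_t/2}\cosh(Z_t/2)\big]=\tfrac12\big(1+\mathbb E_te^{-Z_t}\big)\le1.$$

By Proposition 1, outside an event of probability $2e^{-s}$,
$$|Z_t|\le2R_k\sqrt{2Ls}+4LR_k^2\le6LR_k^2+s.$$
In that case $2\log\cosh(Z_t/2)\ge Z_t^2/(4+2|Z_t|)\ge Z_t^2/\gamma$. Apply Ville's maximal inequality to both supermartingales and add the results. Outside a further event of probability $2e^{-s}$, for all $t\le n$,
$$\sum_{j\le t}\Big(\frac{Z_j^2}\gamma+\frac\mu2\|\Delta_j\|^2-2Z_j\Big)\le3s.\tag{10}$$

**Step 2: One epoch.** The projection is nonexpansive in $\|\cdot\|_{S_t}$, so
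$$\|\Delta_{t+1}\|^2_{S_t}\le\|\Delta_t\|^2_{S_{t-1}}+\frac{Z_t^2}\gamma+\frac\mu2\|\Delta_t\|^2-2Z_t+g_t^\top S_t^{-1}g_t.$$
By concavity of $\log\det$, the last term is at most $\gamma\big(\log\det S_t-\log\det(S_{t-1}+\frac\mu2I)\big)$.

By (3), $\|g_t\|^2\le CL\gamma d$ outside an event of probability $e^{-s}$. Hence $\operatorname{tr}S_t\le CnLd$, and the last terms sum to at most $\gamma d\log(Cn\kappa)\le C\gamma ds$. Now use (10), $S_t\succeq\frac{\mu t}2I$ and $LR_k^2\ge1$:
$$\|\Delta_{t+1}\|^2\le\frac{C\kappa ds^2}t\,R_k^2.\tag{11}$$

**Step 3: All epochs.** By the choice of $n$, (11) gives $\|\Delta_{n+1}\|^2\le R_k^2/2\le R_{k+1}^2$. By induction, $\theta^*\in\mathcal B$ in every epoch. The total failure probability is at most $5Te^{-s}\le\delta$.

In the last epoch $LR_K^2=1$. So its last $n/2$ query points satisfy
$$L\|\Delta_t\|^2\le r^2:=\frac{C\kappa ds^2}n\le c\min\Big\{\epsilon^2,\frac1{\log(2\kappa)}\Big\}.$$
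For the analysis, replace any query point that violates this bound by $\theta^*$. This changes nothing on the event above, and it lets us apply Theorem 1 with $\nu=1$. We obtain $|\sqrt\lambda-1|\le\epsilon/4$ for every eigenvalue, with a further failure probability of at most $\delta$. ∎
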